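# From spike-triggered covariance to spurious coupling between continuous signals and point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling between many point processes and a multichannel signal can be tested by comparing the squared singular values of a coupling matrix with the upper end of the Marchenko-Pastur (MP) law. With few events per process, independent Poisson processes can cross this threshold. We ask what the test has then detected. We first show that, when each of $n$ processes has at least a constant multiple of $\log n$ events, every eigenvalue above the MP support is asymptotically an explicit function of an observable quantity. This quantity is either an eigenvalue of the pooled spike-triggered covariance or the signal energy sampled by one process. The correspondence holds rank by rank for arbitrary bounded whitened signals, and it yields a corrected threshold without surrogate data. Second, we find the sharp constant $\beta$ such that $\beta\log n$ events per process validate the uncorrected threshold for all such signals. Finally, we show that Fourier signals need strictly fewer events than the worst case, with a constant given by a variational problem over band-limited functions.

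## 1 Introduction

Modern electrophysiology records the spikes of many neurons together with many channels of Local Field Potential. Safavi, Logothetis and Besserve (2020) summarize the relation between the two by a coupling matrix, whose columns are normalized spike-triggered sums of the whitened signal. They declare a singular value significant when it exceeds the edge predicted by the MP law. For $n$ independent Poisson units with equal rates, they justify this threshold when the number of trials grows like $n^2$, using a theorem of Chafaï and Tikhomirov (2018).

Later advances in matrix concentration lower this requirement. Let $m$ be the number of spikes per unit. Applied to the sum over spikes, the universality theorem of Brailovskaya and van Handel (2024) gives both MP edges for $m\gg\log^4n$. The comparison theorem of Tropp (2026) gives the upper edge for $m\gg\log^2n$. The finer edge results of Ma, Yu and Zhou (2026) require quadratic forms of the columns to concentrate at a polynomial rate, which fails in general for logarithmic $m$.

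At $m\asymp\log n$, comparison with a Gaussian matrix can give the wrong answer. Sparse random graphs of logarithmic degree have outlying eigenvalues, located by their extreme degrees (Alt, Ducatez and Knowles, 2021; Tikhomirov and Youssef, 2021; for rectangular matrices, Dumitriu, Wang, Wang and Zhu, 2025). These results rely on independent entries and on the geometry of the graph. A coupling matrix has neither, since each entry depends on every spike in its column. Two questions therefore arise: (1) when the test fires on uncoupled data, which feature of the data is responsible, and can the spurious eigenvalues be computed from it? (2) How many spikes remove them, and how does this number depend on the signal?

We answer the first question by showing that the eigenvalues of the spike-triggered covariance take the role of the degrees (Theorem 1). This extends the first-order outlier law of critical random graphs to a setting with no preferred basis. We answer the second with exact constants, for the worst signals (Theorem 2) and for the Fourier basis (Theorem 3). Complete proofs and the background they use are in the appendices.

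## 2 Background

### 2.1 Coupling matrix and spike-triggered statistics

Take the trial duration as the unit of time. A signal $x:[0,1]\to\mathbb C^p$ is observed with $n$ units over $K$ trials. Unit $k$ has rate $\lambda_k$ and spike times $t_{k1},\dots,t_{kN_k}$, pooled across trials. Its expected count is $m_k=K\lambda_k$. Put

$$u_{kj}=\frac{x(t_{kj})}{\sqrt{n m_k}}\quad\text{(rate normalization)},\qquad\text{or}\qquad u_{kj}=\frac{x(t_{kj})}{\sqrt{n N_k}}\quad\text{(count normalization)}.$$

Safavi et al. use the first in their theorems and the second in their simulations. In either case, define

$$y_k=\sum_j u_{kj},\qquad g_k=\sum_j u_{kj}u_{kj}^H,\qquad d_k=\operatorname{tr}g_k,$$

$$S=\sum_k y_ky_k^H,\qquad G=\sum_k g_k,\qquad D=\operatorname{diag}(d_1,\dots,d_n).$$

The test is based on the eigenvalues $\ell_1\ge\dots\ge\ell_p$ of $S$. The matrix $G$ is the uncentered spike-triggered covariance, pooled over units, and we write $\gamma_1\ge\dots\ge\gamma_p$ for its eigenvalues. The number $d_k$ is the signal energy sampled by unit $k$.

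### 2.2 Random matrix theory

For $p/n\to\alpha$, the MP law $\mu_{MP}$ has edges $a=(1-\sqrt\alpha)^2$ and $b=(1+\sqrt\alpha)^2$. Let

$$\psi(\gamma)=\gamma+\frac{\alpha\gamma}{\gamma-1},\qquad \chi(d)=d+\frac{d}{d-\alpha}.$$

The map $\psi$ locates the outliers of the spiked covariance model (Baik, Ben Arous and Péché, 2005), and $\chi$ is its counterpart for the transposed matrix. We use the truncated versions

$$\psi_+(\gamma)=\psi\big(\gamma\vee(1+\sqrt\alpha)\big),\qquad \chi_+(d)=\chi\big(d\vee(\alpha+\sqrt\alpha)\big),\qquad \psi_-(\gamma)=\psi\big(\gamma\wedge(1-\sqrt\alpha)\big).$$

The first two equal $b$ below their thresholds. The third is used for $\alpha<1$ and equals $a$ above its threshold. We also write $h(u)=(1+u)\log(1+u)-u$, and $h^{-1}$ for its inverse on $[0,\infty)$.

## 3 Assessment of spurious coupling

### 3.1 Mathematical formulation

The following assumption covers the null model of Safavi et al. It also lets the signal depend on $n$, and it treats real and complex signals together.

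**Assumption 1.** *As $n\to\infty$, $p/n\to\alpha\in(0,\infty)$, and for fixed constants $L$ and $C$:*

1. *$\int_0^1x\,dt=0$, $\int_0^1xx^Hdt=I$, and $|x(t)|^2\le Lp$ for all $t$.*
2. *The units are independent homogeneous Poisson processes, with $\max_km_k\le Cm$, where $m=\min_km_k$.*
3. *$\beta=\liminf m/\log n$ is positive. For the count normalization, $\beta>1$.*

The condition $\beta>1$ rules out silent units, for which the count normalization is undefined.

**Theorem 1.** *Under Assumption 1, let $\zeta_1\ge\zeta_2\ge\dots$ be the decreasing rearrangement of*

$$\psi_+(\gamma_1),\dots,\psi_+(\gamma_p),\ \chi_+(d_1),\dots,\chi_+(d_n).$$

*Then the empirical spectral distribution of $S$ converges to $\mu_{MP}$, and*

$$\max_{i\le p}\big|\,\ell_i\vee b-\zeta_i\,\big|\longrightarrow0 .$$

*If $\alpha<1$, then also*

$$\max_{i\le p}\big|\,\ell_i\wedge a-\psi_-(\gamma_i)\,\big|\longrightarrow0 .$$

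*All limits are in probability.*

*Sketch of the proof.* To bound the number of eigenvalues beyond a level $z$, we replace $y_ky_k^H$ by $c\,g_k$ one unit at a time, where $c=z/\psi^{-1}(z)$. The factor $c$ pays for the interaction with the bulk of the spectrum. If a fraction $\rho$ of the eigenvalues lies outside the bulk, each replacement costs only a power $\rho^{1+\omega}$. Repeating the comparison at $O(\log\log n)$ nearby levels removes the error. For the converse, we compute the spectral measure of $S$ on the outlying eigenspaces of $G$. Both bounds lose constant factors. These are harmless, because the eigenvalue counts of $G$ and $D$ change by a power of $n$ between any two levels. ∎

**Remark 1.** Under the rate normalization with equal rates, $G$ depends only on the pooled spike train. The outliers $\psi(\gamma_i)$ can thus be predicted without knowing which unit fired which spike.

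### 3.2 Application to significance assessment

Theorem 1 gives $\ell_1-\zeta_1\to0$, where

$$\zeta_1=\max\Big\{\psi_+(\gamma_1),\ \chi_+\big(\max_kd_k\big)\Big\}.$$

For fixed $\varepsilon>0$, rejecting the null hypothesis when $\ell_1>\zeta_1+\varepsilon$ therefore has vanishing false positive probability. With $\zeta_1-\varepsilon$ instead, that probability tends to one. The correction requires only the top eigenvalue of one further matrix.

Spurious eigenvalues also have a recognizable pattern: they are never isolated.

**Corollary 1.** *Under Assumption 1, for fixed $b<z<z'$ there is $\omega>0$ such that, with probability tending to one,*

$$\#\{i:\ell_i>z\}\ \ge\ n^{\omega}\,\#\{i:\ell_i>z'\}.$$

*In particular, $\ell_1-\ell_i\to0$ in probability whenever $i=n^{o(1)}$.*

A gap after the first few eigenvalues thus remains evidence against the null hypothesis, even where the MP threshold fails.

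## 4 Assessment of the number of trials

### 4.1 Mathematical formulation

Define

$$\beta_1=\frac{\alpha}{h(\sqrt\alpha)},\qquad \beta_2=\frac1{h(1/\sqrt\alpha)}.$$

**Theorem 2.** *Under Assumption 1, $\ell_1\to b$ and $\ell_p\to a\mathbf 1_{\alpha<1}$ in probability in each of the following cases:*

1. *the rate normalization, with $\beta>L\max(\beta_1,\beta_2)$;*
2. *the count normalization, with $|x(t)|^2\equiv p$ and $\beta>\beta_1$.*

*Both constants are sharp. For every $L\ge1$ there are signals for which, with equal rates and $m/\log n\to\beta$, the rate normalization gives*

$$\ell_1\to\max\Big\{\psi_+\big(1+h^{-1}(L\alpha/\beta)\big),\ \chi_+\big(\alpha+\alpha h^{-1}(L/\beta)\big)\Big\}.$$

*For $L=1$ and the count normalization, the limit is the first of these two terms.*

*Sketch of the proof.* Theorem 1 reduces the question to $G$ and $D$, to which Chernoff bounds apply. These bounds are attained by oscillations whose phase pattern across channels changes at every cycle. ∎

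**Remark 2.** With fixed rates, $K=O(\log n)$ trials suffice, and the rates need not be equal. Since $h(u)/u$ is increasing, $\beta_2>\beta_1$ exactly when $\alpha>1$. The count normalization is then strictly better in the worst case. For $\alpha=10$ and $L=1$, it needs about $3.6\log n$ spikes per unit, against $22.0\log n$ for the rate normalization.

### 4.2 Application to Fourier signals

Let $\mathcal W$ be the set of functions $f(t)=\int_0^1\hat f(v)e^{2\pi ivt}dv$ with $\int_{\mathbb R}|f|^2=1$. Define

$$\Lambda_f(s)=\int_{\mathbb R}\big(e^{s|f(t)|^2}-1\big)dt,\qquad \Theta(r)=\sup_{f\in\mathcal W}\ \inf_{s>0}\frac{r+\Lambda_f(s)}{s}.$$

Let $q_*=\sup_{f\in\mathcal W}\int|f|^4$. Its value is $0.68698\ldots$ (Garsia, Rodemich and Rumsey, 1969).

**Theorem 3.** *Under Assumption 1, let $x_l(t)=e^{2\pi ilt}$ for $1\le l\le p$, let the rates be equal, and let $m/\log n\to\beta<\infty$. Then $\gamma_1\to\Theta(\alpha/\beta)$ in probability. Under the count normalization, $\ell_1\to\psi_+(\Theta(\alpha/\beta))$. This limit equals $b$ if and only if $\beta\ge\beta_F$, where*

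$$\frac{\alpha}{\beta_F}=\inf_{f\in\mathcal W}\ \sup_{s>0}\big[s(1+\sqrt\alpha)-\Lambda_f(s)\big].$$

*Moreover,*

$$q_*\beta_1\ \le\ \beta_F\ \le\ \frac{\alpha}{q_*\,h(\sqrt\alpha/q_*)}\ <\ \beta_1 .$$

*Sketch of the proof.* The eigenvalue $\gamma_1$ measures how strongly a trigonometric polynomial can concentrate on the pooled spikes. Smooth windows reduce this to about $p$ local large deviation problems. ∎

For $\alpha=1$ we get $1.77<\beta_F<1.94$. In comparison, $\beta_1=1/(\log4-1)\approx2.59$ is the constant known for Erdős-Rényi graphs. The closest antecedent of Theorem 3 is the work of Sen and Virág (2013), where localization and the constant $q_*$ determine the norm of Toeplitz matrices with independent coefficients.

## 5 Discussion

**Insights for data analysis.** False detections have two sources. The pooled spikes may sample one direction of the signal too often, or one unit may sample too much energy. The count normalization removes the second source for signals of constant norm. The first depends on the signal, and $G$ measures it on the data at hand.

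**Relation to earlier methods.** Replacing summands one at a time is Lindeberg's method, which Tropp (2026) applies with a Gaussian target. Our target $cG$ is built from the same spikes as $S$. The treatment of the bulk is inspired by the barrier arguments of Batson, Spielman and Srivastava (2012) and Chafaï and Tikhomirov (2018). The iteration over levels follows the layered induction of Azar, Broder, Karlin and Upfal (1999).

**Extension of the assumptions.** The proof applies to the general sums of independent isotropic vectors described in Appendix A.1. Unlike the results of Alt et al. for graphs, it gives no rate of convergence and does not cover $m\ll\log n$. We have not studied history-dependent spiking or the power of the corrected test.

## Conclusion

Once each unit has logarithmically many spikes, the spike-triggered covariance and the sampled energies determine all spurious detections of the MP test to first order. This gives a corrected threshold, and the exact amount of data beyond which no correction is needed.

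## References

Alt, J., Ducatez, R. and Knowles, A. (2021). Extremal eigenvalues of critical Erdős-Rényi graphs. *Ann. Probab.* 49.

Azar, Y., Broder, A., Karlin, A. and Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.* 29.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

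Dumitriu, I., Wang, H.-X., Wang, Z. and Zhu, Y. (2025). Singular values of sparse random rectangular matrices: emergence of outliers at criticality. Preprint.

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Garsia, A., Rodemich, E. and Rumsey, H. (1969). On some extremal positive definite functions. *J. Math. Mech.* 18.

Ma, Y., Yu, L. and Zhou, W. (2026). Sample covariance matrices under quadratic-form concentration. arXiv:2612.24223.

Mackey, L., Jordan, M., Chen, R., Farrell, B. and Tropp, J. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.

Safavi, S., Logothetis, N. and Besserve, M. (2020). From univariate to multivariate coupling between continuous signals and point processes: a mathematical framework. arXiv:2005.04034.

Sen, A. and Virág, B. (2013). The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.* 41.

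Silverstein, J. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Tikhomirov, K. and Youssef, P. (2021). Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tropp, J. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

## A Proofs of main text theorems

### A.1 Reduction and conventions

We work in the following model. The $\xi_{kj}$, for $k\le n$ and $j\le N_k$, are independent copies of a vector $\xi\in\mathbb C^p$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^H=I$. The counts are deterministic, and for a constant $C_0$,

$$\max_kN_k\le C_0\min_kN_k,\qquad u_{kj}=\frac{\xi_{kj}}{\sqrt{nN_k}},\qquad |u_{kj}|^2\le\kappa:=\frac{C_0}{\log n}.$$

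For the count normalization, condition on the counts and take $\xi=x(t)$ with $t$ uniform. Since $\beta>1$, Poisson tail bounds give $m/C\le N_k\le Cm$ for all $k$, with probability tending to one.

For the rate normalization, let $\eta=n^{-2}/\max_km_k$. Take $\xi=\eta^{-1/2}x(t)$ with probability $\eta$ and $\xi=0$ otherwise, and give unit $k$ exactly $\lceil m_k/\eta\rceil$ terms. By Poisson approximation, the nonzero terms can be coupled to the spikes with failure probability $O(1/n)$. The normalizations differ by factors $1+o(1)$, uniformly in $k$. By monotonicity, so do all eigenvalues of $S$, $G$ and $D$.

We write *w.h.p.* for probability tending to one. We write *w.o.p.* for probability at least $1-n^{-A}$ for every $A$ and all large $n$, uniformly in the indices involved. Constants $C$ and $\omega>0$ may depend on fixed parameters and may change between occurrences. By (B.1), $\|G\|$ and $\|D\|$ are at most $C$ w.h.p.

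Set $\tau=1$ for the upper edge and $\tau=-1$ for the lower edge. Say that $x'$ is *beyond* $x$ if $\tau(x'-x)>0$. For Hermitian $M$, let $\mathcal N_M(x)$ be the number of eigenvalues beyond $x$, and let

$$\Phi_x(M)=\operatorname{tr}\big(\tau(M-x)\big)_+^2 .$$

Call $z$ *admissible* if $\tau=1$ and $z>b$, or if $\tau=-1$, $\alpha<1$ and $0<z<a$.

### A.2 Estimates for one unit

Drop the index $k$, and put $Q=yy^H-g=\sum_{i\ne j}u_iu_j^H$. We have $\mathbb Eyy^H=\mathbb Eg=I/n$. Terms of $Q$ belonging to different unordered pairs are uncorrelated. It follows that, for unit vectors $v$,

$$\mathbb E|v^HQv|^2\le2/n^2,\qquad \mathbb E|v^Hy|^4\le C\kappa/n,\qquad \mathbb E|y|^4\to\alpha^2. \tag{A.1}$$

All moments of $|y|$ and $d$ are bounded, by Rosenthal's inequality. By Cauchy-Schwarz, the failure of a w.o.p. event therefore contributes $O(n^{-A})$ to each expectation below.

Define the seminorm $\mathcal E(F)=p^{-1}\mathbb E_\xi|\xi^HF\xi|$ on Hermitian matrices. With $\|\cdot\|_1$ the trace norm, it satisfies $p^{-1}|\operatorname{tr}F|\le\mathcal E(F)\le p^{-1}\|F\|_1$.

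**Lemma 1.** *Let $F$ be deterministic and Hermitian, and fix $\varepsilon>0$.*

*(a) W.o.p., $\|g\|\le\varepsilon$ and $d\le(\log n)^{1/4}$. If $\|F\|\le(\log n)^{1/8}$, then $|\operatorname{tr}FQ|\le\varepsilon$ w.o.p.*

*(b) If $\|F\|\le1$, then $\mathbb P(|\operatorname{tr}Fg|\ge x)\le(C\mathcal E(F)/x)^{x/\kappa}$ for all $x>0$.*

*(c) If $\|F\|\le1$ and $\mathcal B=\{|\operatorname{tr}Fg-n^{-1}\operatorname{tr}F|>\varepsilon\}$, then $\mathbb P(\mathcal B)\le n^{-\omega}$ and $\mathbb E[\mathbf 1_{\mathcal B}(g+yy^H)]\preceq n^{-1-\omega}I$ for large $n$.*

*Proof.* The first two claims of (a), and (b), follow from (B.1).

With $y_{<j}=\sum_{i<j}u_i$, the sum $\operatorname{tr}FQ=\sum_j2\operatorname{Re}(y_{<j}^HFu_j)$ is a martingale. Stop it when $|y_{\le j}|^2$ first exceeds $2(\log n)^{1/4}$. Its increments are then at most $C(\log n)^{-1/4}$, and its predictable variation is at most $C\sqrt{\log n}/n$. By (B.3), it stays in $[-\varepsilon,\varepsilon]$ w.o.p. For $F=I$ this gives $|y_{\le j}|^2\le d+\varepsilon$ up to and including the stopping time. So w.o.p. no stopping occurs, which proves (a).

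For (c), Bernstein's inequality gives $\mathbb P(\mathcal B)\le n^{-\omega}$. The same bound holds conditionally on any single $u_j$, whose centered contribution is at most $2\kappa$. This bounds $\mathbb E[\mathbf 1_{\mathcal B}g]$. Cauchy-Schwarz and (A.1) bound $\mathbb E[\mathbf 1_{\mathcal B}Q]$. ∎

### A.3 The bulk of the interpolating matrices

Fix $c>0$. Let $\iota_k\in\{0,1\}$ depend only on unit $k$, with $\max_k\mathbb P(\iota_k=0)\to0$. Put

$$H_k=\sum_{l\le k}\iota_ly_ly_l^H+c\sum_{l>k}g_l,\qquad B_k=H_k-\iota_ky_ky_k^H=H_{k-1}-cg_k .$$

The matrix $B_k$ is independent of unit $k$. With $t=k/n$, let $\mu_t$ be the law $\nu_t$ of Appendix B.3, shifted by $c(1-t)$.

If $\Psi$ is $1$-Lipschitz for the trace norm, then w.o.p.

$$|\Psi(H_k)-\mathbb E\Psi(H_k)|\le n^{2/3}. \tag{A.2}$$

Indeed, discarding the summands of trace larger than $\log n$ changes nothing w.o.p., and McDiarmid's inequality then applies.

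**Lemma 2.** *For fixed $f$ continuous on $[0,\infty]$ and $\varepsilon>0$, w.o.p.*

$$\big|p^{-1}\operatorname{tr}f(H_k)-\mu_t(f)\big|\le\varepsilon,\qquad \big|y_k^Hf(B_k)y_k-d_k\,\mu_t(f)\big|\le\varepsilon .$$

*Proof.* We start with the usual resolvent argument (see Bai and Zhou, 2008). Take $f(x)=1/(x+w)$ with $w>0$. Put $w'=w+c(1-t)$ and $R=(\sum_{l\le k}y_ly_l^H+w')^{-1}$. The omitted summands have expected rank $o(n)$, and $\mathbb E\|\sum_{l>k}(g_l-I/n)\|_F^2\le\kappa p$. Hence $\mathbb E\|f(H_k)-R\|_1=o(n)$.

Let $R_l$ be $R$ without unit $l$, and let $\bar m=p^{-1}\mathbb E\operatorname{tr}R$. For a unit vector $v$,

$$1=w'v^HRv+\sum_{l\le k}\frac{v^Hy_ly_l^HR_lv}{1+y_l^HR_ly_l}.$$

By (A.2), $n^{-1}\operatorname{tr}R_l=\alpha\bar m+o(1)$ w.o.p. The numerators are at most $|v^Hy_l|^2+|v^HR_ly_l|^2$ in modulus. Lemma 1(a,c), applied conditionally on $R_l$, thus lets us replace each denominator by $1+\alpha\bar m$ at expected cost $o(1/n)$. Also $0\le v^H(R_l-R)v\le|v^HR_ly_l|^2$. Therefore

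$$\mathbb E[v^HRv]\,\Big(w'+\frac t{1+\alpha\bar m}\Big)=1+o(1),$$

uniformly in $v$ and $k$. Averaging over a basis shows that $\bar m$ approximately solves (B.5) at $w'$. The left side of (B.5) has derivative at least $w'$, so $\bar m$ and $\mathbb Ev^HRv$ both equal $\mu_t(f)+o(1)$. Efron-Stein and (A.1) give $\operatorname{Var}(v^HRv)\le C\kappa$.

Thus $\mathbb E\,\mathcal E(f(H_k)-\mu_t(f))\to0$. By (A.2), this seminorm is smaller than any fixed positive number w.o.p. The same holds for $B_k$, a rank-one modification. Constants and the functions $1/(x+w)$ span a dense subspace of $C[0,\infty]$, so both statements extend to all $f$. Finally, apply Lemma 1(b) to a multiple of $f(B_k)-\mu_t(f)$, and Lemma 1(a) to $f(B_k)$. ∎

The order of the units is arbitrary. Taking $k=n$ and $\iota\equiv1$ gives the MP law for $S$, and an estimate of $y_k^Hf(S-y_ky_k^H)y_k$ for every unit $k$.

### A.4 Counting eigenvalues of $G$ and $D$

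In the next two proofs, $M=\sum_iZ_i$ has independent positive semidefinite summands, and $M^{(i)}$ is obtained by replacing $Z_i$ with an independent copy $Z_i'$. We write $W=(\tau(M-x))_+$, and similarly $W^{(i)}$.

**Lemma 3.** *If $\operatorname{tr}Z_i\le C$, $\mathbb EM\preceq CI$ and $|x|\le C$, then $\operatorname{Var}\Phi_x(M)\le C'(1+\mathbb E\Phi_x(M))^{3/2}$.*

*Proof.* Write $\Phi=\Phi_x(M)$. By convexity, $\Phi-\Phi_x(M^{(i)})$ is at most $2\operatorname{tr}WZ_i$ if $\tau=1$, and at most $2\operatorname{tr}WZ_i'$ if $\tau=-1$. Since $(\operatorname{tr}WZ)^2\le\operatorname{tr}Z\operatorname{tr}W^2Z$, Efron-Stein gives

$$\operatorname{Var}\Phi\le C\,\mathbb E\operatorname{tr}W^2(M+\mathbb EM)\le C\big(1+\mathbb E\Phi^{3/2}\big).$$

Conclude using $\mathbb E\Phi^{3/2}\le((\mathbb E\Phi)^2+\operatorname{Var}\Phi)^{3/4}$. ∎

**Lemma 4.** *Let $(M,x_*)$ be $(G,1)$ or $(D,\alpha)$. Fix $x'$ beyond $x_*$, and $x$ beyond $x'$.*

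*(a) For large $n$, $\mathbb E\Phi_x(M)\le n^{-\omega}\,\mathbb E\Phi_{x'}(M)\le n^{1-\omega}$.*

*(b) If $Y\ge0$ is integer-valued and $\mathbb EY\le C\,\mathbb E\Phi_x(M)+o(1)$, then $n^\omega Y\le\mathcal N_M(x')$ w.h.p.*

*(c) W.h.p., $n^\omega\mathcal N_M(x)\le\mathcal N_M(x')$.*

*Proof.* Both matrices are sums over spikes, with $0\preceq Z_i\preceq\kappa I$. We use an exchangeable pair, as in Mackey et al. (2014):

$$\mathbb E\operatorname{tr}(M-\mathbb EM)W=\tfrac12\sum_i\mathbb E\operatorname{tr}(Z_i-Z_i')(W-W^{(i)}).$$

Let $P$ and $P^{(i)}$ be the spectral projections of $M$ and $M^{(i)}$ beyond $x$. Expand the last trace in the two eigenbases. Eigenpairs $(\lambda,v)$ and $(\lambda',v')$ contribute at most $(\lambda-\lambda')^2|v^Hv'|^2=|v^H(Z_i-Z_i')v'|^2$ in modulus. They contribute nothing unless $\lambda$ or $\lambda'$ is beyond $x$. So the trace is bounded in modulus by $\operatorname{tr}(P+P^{(i)})(Z_i-Z_i')^2$, and

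$$\tau\,\mathbb E\operatorname{tr}(M-\mathbb EM)W\le2\kappa\,\mathbb E\operatorname{tr}P(M+\mathbb EM)\le 2\kappa\,\mathbb E\big[\operatorname{tr}W+C\mathcal N_M(x)\big].$$

The left side equals $\mathbb E\operatorname{tr}W^2+(|x-x_*|+o(1))\mathbb E\operatorname{tr}W$. Hence

$$\mathbb E\operatorname{tr}(W+W^2)\le C\kappa\,\mathbb E\mathcal N_M(x),$$

locally uniformly in $x$ beyond $x_*$. In particular, $\mathbb E\mathcal N_M$ at least halves whenever the level moves outward by $2C\kappa$. Iterating from $(x+x')/2$ to $x$, and using $\mathcal N_M((x+x')/2)\le C\Phi_{x'}(M)$, proves (a).

For (b), argue along subsequences. If $\mathbb E\Phi_x\to0$, then $Y=0$ w.h.p. If $\mathbb E\Phi_x$ is bounded below, then $\mathbb E\Phi_{x'}\to\infty$ by (a), and Lemma 3 gives $\Phi_{x'}\ge\frac12\mathbb E\Phi_{x'}$ w.h.p. As $\|M\|\le C$ w.h.p., we get $\mathcal N_M(x')\ge n^\omega\mathbb E\Phi_x/C$. Markov's inequality for $Y$ concludes, with a smaller $\omega$.

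Part (c) is (b) at an intermediate level, with $Y=\mathcal N_M(x)$. ∎

### A.5 Upper bound on the number of outliers

For admissible $z$, put $s=\sigma(z)$ as in Appendix B.3, $c=1/(1-s)$, and $\theta=z/c=\psi^{-1}(z)$. Put $\Delta=\alpha/s=\chi^{-1}(z)$ if $\tau=1$, and $\Delta=2\alpha$ if $\tau=-1$. Let

$$\iota_k=\mathbf 1\{d_k\le\Delta,\ |y_k|^2\le\Delta+1\},\qquad \hat S=\sum_k\iota_ky_ky_k^H .$$

Since $\Delta>\alpha$, Lemma 1 gives $\max_k\mathbb P(\iota_k=0)\to0$. The matrices $H_k$ interpolate between $H_0=cG$ and $H_n=\hat S$.

**Proposition 1.** *For every fixed $\delta>0$,*

$$\mathbb E\Phi_{z+2\tau\delta}(\hat S)\le2c^2\,\mathbb E\Phi_\theta(G)+o(1).$$

*Proof.* **Step 1: levels and constants.** Put $X_k=\tau(H_k-z)$ and, for $j\ge0$,

$$x_j=\delta\Big(2-\frac1{j+1}\Big),\qquad \delta_j=\frac{x_{j+1}-x_j}2,\qquad \varphi_j(X)=\operatorname{tr}(X-x_j)_+^2,$$

$$r_j=\frac1n\Big(1+\max_k\mathbb E\varphi_j(X_k)\Big).$$

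We have $z-c(1-t)=\alpha/s+t/(1-s)$. By Appendix B.3, the image $\tilde\mu_t$ of $\mu_t$ under $x\mapsto\tau(x-z)$ is supported in $[-C,0)$, and $\alpha\int|x|^{-1}d\tilde\mu_t=|s|$ for every $t\in[0,1]$.

Let $f(x)=1/\big(x_1-x\wedge(x_0+\delta_0)\big)$. Since $x_1>0$, there is $\varepsilon_0\in(0,1)$ with $\alpha\tilde\mu_t(f)\le(1-\varepsilon_0)|s|$ for all $t$. Define

$$\bar q(d)=(1-\varepsilon_0)|s|\,d/\alpha+3\varepsilon .$$

Here $\varepsilon>0$ is fixed so small that $\alpha+2\varepsilon<\Delta$, that $\bar q(\alpha+2\varepsilon)\le|s|$, and, if $\tau=1$, that $\bar q(\Delta)<1$.

Let $\mathcal B=\{|d-p/n|>\varepsilon\}$ and $V=1+c^2\mathbb E\Phi_\theta(G)$. By Lemmas 1(c) and 4(a), we can fix $\omega\in(0,1/4]$ for the rest of this proof so that

$$\mathbb E[\mathbf 1_{\mathcal B}yy^H]\preceq n^{-1-3\omega}I,\qquad V\le n^{1-\omega}.$$

**Step 2: $r_0\to0$.** For $\tau=-1$, this is Lemma 2. For $\tau=1$, use $(x-z)_+^2\le x^2-(x\wedge z)^2$ and apply Lemma 2 to $(x\wedge z)^2$. For the term $x^2$, (A.1) gives

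$$p^{-1}\mathbb E\operatorname{tr}H_k^2\le t\alpha+(t+c(1-t))^2+o(1)=\mu_t(x^2)+o(1).$$

Since $\mu_t$ is supported below $z$, the two limits cancel.

Now put $J=\lceil\log\log n/\log(1+\omega)\rceil$ and $\bar r_j=\max\{2V/n,\ r_0^{(1+\omega)^j}\}$. For every fixed $A$,

$$\min_{j\le J}\ (j+1)^{-A}\log(1/\bar r_j)\to\infty. \tag{A.3}$$

We prove $r_j\le\bar r_j$ for $j\le J$ by induction. Assume it for all indices up to $j$. The estimates below are uniform in $j\le J$ and in $k$.

**Step 3: the bulk quadratic form.** Fix $k$, and write $X=\tau(B_k-z)$, $y=y_k$, $g=g_k$ and $d=d_k$. Let $\Pi_i$ be the spectral projection of $X$ on $(x_i+\delta_i,\infty)$. We claim that w.o.p.

$$q:=y^H(x_{j+1}-X)^{-1}(I-\Pi_j)\,y\le\bar q(d), \tag{A.4}$$

where the inverse is taken on the range of $I-\Pi_j$. Comparing functions on the real line gives

$$q\le y^Hf(X)y+y^HFy,\qquad F=\sum_{i<j}\delta_{i+1}^{-1}\Pi_i .$$

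By Lemma 2, the first term is at most $\bar q(d)-2\varepsilon$ w.o.p.

For the second term, interlacing gives $\operatorname{rank}\Pi_i\le1+\operatorname{tr}\min\{1,(X_k-x_i)_+^2/\delta_i^2\}$. This trace is $(2/\delta_i)$-Lipschitz for the trace norm. By the induction hypothesis, (A.2), (A.3) and $\bar r_i\ge1/n$, we have w.o.p.

$$n^{-1}\operatorname{rank}\Pi_i\le\bar r_i\delta_i^{-2}+n^{-1/4}\le\bar r_i^{1/5}.$$

Let $\varepsilon_i=\varepsilon\delta_{i+1}/(2(i+1)^2)$, which is at least $(i+1)^{-4}/C$. Given such an $X$, Lemma 1(b) bounds $\mathbb P(\operatorname{tr}\Pi_ig\ge\varepsilon_i)$ by $(C\bar r_i^{1/5}/\varepsilon_i)^{\varepsilon_i/\kappa}$. By (A.3), this is smaller than every power of $1/n$. Hence $\operatorname{tr}Fg\le\varepsilon$ w.o.p. Since $\|F\|\le CJ^3$, Lemma 1(a) gives $y^HFy\le2\varepsilon$ w.o.p., which proves (A.4).

**Step 4: one replacement.** Write $\varphi=\varphi_{j+1}$, $\Pi=\Pi_j$, $\rho=n^{-1}\operatorname{rank}\Pi$ and $W=(X-x_{j+1})_+$. Decompose $X=X'\oplus X''$ and $y=y'+y''$ along the ranges of $\Pi$ and $I-\Pi$. For $q_0>0$ with $\tau q_0<1$, Young's inequality gives

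$$\tau yy^H\preceq\frac{\tau}{1-\tau q_0}\,y'y'^H+\frac1{q_0}\,y''y''^H .$$

If $q\le q_0$, then $X''+q_0^{-1}y''y''^H\preceq x_{j+1}I$. This block then contributes nothing to $\varphi$, so

$$\varphi(X+\tau yy^H)\le\varphi\Big(X'+\frac\tau{1-\tau q_0}\,y'y'^H\Big). \tag{A.5}$$

Work on the w.o.p. event where (A.4) holds and $|y|^2\le d+1\le\log n$. There are three cases.

- Outside $\mathcal B$, we have $\iota_k=1$ and may take $q_0=|s|$. The coefficient in (A.5) is then $\tau c$.
- On $\mathcal B$ with $\tau=1$ and $\iota_k=1$, take $q_0=\bar q(\Delta)$. The coefficient is bounded.
- Otherwise, $\varphi(X_k)\le\varphi(X)=\varphi(X')$.

By (B.4), all three cases give

$$\varphi(X_k)\le\varphi(X'+\tau c\,y'y'^H)+C\mathbf 1_{\mathcal B}\big(y^HWy+|y'|^2\log n\big).$$

Given $X$, the last term has mean at most $Cn^{-2\omega}(n^{-1}\operatorname{tr}W+\rho)$.

Next let $v_l=\Pi u_{kl}$, $Y=X'+\tau c\sum_lv_lv_l^H$ and $Q'=\sum_{l\ne l'}v_lv_{l'}^H$. By (B.4),

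$$\varphi(X'+\tau c\,y'y'^H)\le\varphi(Y)+2\tau c\sum_lv_l^H(Y-x_{j+1})_+(y'-v_l)+c^2\|Q'\|_F^2 .$$

Given $X$, we have $\sum_l\mathbb E|v_l|^2=\rho$ and $\mathbb E\|Q'\|_F^2\le2\rho^2$. In the $l$-th term of the middle sum, replace $Y$ by $Y-\tau cv_lv_l^H$. The new term has mean zero, because $v_l$ is centered and independent of the other factors. The replacement costs at most $c|v_l|^3|y'-v_l|$, and these costs have total mean at most $c\sqrt\kappa\,\rho^{3/2}$.

Finally, $Y$ is a compression of $X+\tau cg=X_{k-1}$, so $\varphi(Y)\le\varphi(X_{k-1})$. Altogether,

$$\mathbb E\varphi(X_k)\le\mathbb E\varphi(X_{k-1})+C\,\mathbb E\rho^{3/2}+Cn^{-2\omega}\,\mathbb E\big(n^{-1}\operatorname{tr}W+\rho\big)+n^{-2}.$$

The difference $X_k-X$ has rank at most one and bounded trace norm. Hence $n\rho+\operatorname{tr}W\le C\delta_j^{-2}(1+\varphi_j(X_k))$. Lemma 3 applies to $H_k$ once each $g_l$ is split into its spikes, and gives $\mathbb E(1+\varphi_j(X_k))^{3/2}\le C(nr_j)^{3/2}$. As $1/n\le r_j\le1$, we obtain

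$$\mathbb E\varphi_{j+1}(X_k)\le\mathbb E\varphi_{j+1}(X_{k-1})+C(j+1)^6r_j^{1+2\omega}.$$

**Step 5: closing the induction.** Sum over $k$ and use $\varphi_{j+1}(X_0)\le c^2\Phi_\theta(G)$. This gives

$$r_{j+1}\le V/n+C(j+1)^6\,\bar r_j^{1+2\omega}. \tag{A.6}$$

By (A.3), the last term is at most $\frac12\bar r_j^{1+\omega}$ for large $n$. Hence $r_{j+1}\le\bar r_{j+1}$.

At $j=J$ we have $\bar r_J=2V/n$, so (A.6) yields $nr_{J+1}\le(1+o(1))V$. Since $x_{J+1}<2\delta$, we have $\mathbb E\Phi_{z+2\tau\delta}(\hat S)\le nr_{J+1}-1$, and the proposition follows. ∎

### A.6 Lower bound on the number of outliers

**Proposition 2.** *Let $z$ and $z'$ be admissible, with $z'$ beyond $z$. W.h.p., $\mathcal N_S(z)\ge2\mathcal N_G(\psi^{-1}(z'))$. If $\tau=1$, then also $\mathcal N_S(z)\ge2\mathcal N_D(\chi^{-1}(z'))$ w.h.p.*

*Proof.* Fix $z_1$ strictly between $z$ and $z'$.

**Step 1: two families of measures.** For $\gamma,d\ge0$, the functions

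$$\frac1{\lambda-\gamma/(1-\sigma(\lambda))},\qquad \frac1{\lambda\,(1-d\sigma(\lambda)/\alpha)}$$

map the upper half-plane to the lower one, are equivalent to $1/\lambda$ at infinity, and are real analytic for $\lambda<0$. They are therefore the transforms $\int(\lambda-x)^{-1}d\pi(x)$ of probability measures $\pi_\gamma$ and $\pi'_d$ on $[0,\infty)$. By (B.6), the first has a pole at $\psi(\gamma)$ when $\gamma$ is beyond $1+\tau\sqrt\alpha$. The second has a pole at $\chi(d)$ when $d>\alpha+\sqrt\alpha$. These poles are atoms.

Restrict the parameter to a compact set on which the atom lies at or beyond $z_1$. The mass beyond $z$ is positive and lower semicontinuous in the parameter, so it is at least some $2c_1>0$.

Now suppose that the transform of a random probability measure on $[0,\infty)$ differs from that of a random mixture of these measures by $o_P(1)$, at each $\lambda<0$. Then its mass beyond $z$ is at least $c_1$ w.h.p. Indeed, along subsequences where the difference vanishes almost surely at all negative rationals, every limit point is such a mixture, and the portmanteau theorem applies.

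Fix $w>0$. Put $R=(S+w)^{-1}$, $R_k=(S-y_ky_k^H+w)^{-1}$ and $c_k=(1+y_k^HR_ky_k)^{-1}$. By Lemma 2, uniformly in $k$,

$$c_k=\big(1-d_k\sigma(-w)/\alpha\big)^{-1}+o_P(1). \tag{A.7}$$

**Step 2: outliers from $D$.** The Gram matrix $\tilde S=(y_k^Hy_l)_{k,l}$ has the same nonzero eigenvalues as $S$. Schur's formula gives $[(\tilde S+w)^{-1}]_{kk}=c_k/w$. Average the spectral measures of $\tilde S$ over the coordinates with $d_k>\chi^{-1}(z_1)$. By (A.7) and Step 1, $\mathcal N_S(z)\ge c_1\mathcal N_D(\chi^{-1}(z_1))$ w.h.p. Lemma 4(c) now gives the second claim.

**Step 3: auxiliary spikes.** The eigenvectors of $G$ depend on all units. To weaken this dependence, we hide each spike among auxiliary ones.

Divide the units into $O(\log n)$ classes, within which the counts differ by a factor of at most $1+1/\log n$. Let $r=\lceil n/\log^2n\rceil$. For a class with largest count $\tilde N$, draw new independent copies $\xi'_{lj}$ of $\xi$, for $l\le r$ and $j\le\tilde N$. Let $G'$ be the sum of all the matrices $\xi'_{lj}\xi'^H_{lj}/(n\tilde N)$, over all classes. With $\tilde N_k$ the value of $\tilde N$ for the class of $k$, put

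$$G^+=\sum_k\frac{N_k}{\tilde N_k}\,g_k+G'.$$

Since $\mathbb EG'\preceq CI/\log n$, (B.1) gives $\mathbb E\|G'\|\to0$. Hence $\|G^+-G\|=o_P(1)$.

Let $\mathcal F_k$ reveal all the vectors, except that for each $j\le N_k$ it reveals only the unordered collection $\{\xi_{kj},\xi'_{1j},\dots,\xi'_{rj}\}$ from the class of $k$. Both $G^+$ and $R_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the $\xi_{kj}$ are independent and uniform on their collections. Put

$$\bar u_j=\mathbb E[u_{kj}\mid\mathcal F_k],\qquad \Gamma=\mathbb E[g_k\mid\mathcal F_k],\qquad \Xi=\Big|\sum_j\bar u_j\Big|^2+\sum_j|\bar u_j|^2 .$$

Then $\Gamma\preceq(g_k+2G')/r$ and $\mathbb E\Xi=2p/(n(r+1))$, so $\mathbb E(\Xi+\|\Gamma\|)\le C/r$.

For an $\mathcal F_k$-measurable matrix $A$, expand $\operatorname{tr}AQ_k=\sum_{i\ne j}u_{kj}^HAu_{ki}$ around the conditional means. The constant part is at most $\|A\|\Xi$ in modulus. The linear part has conditional variance at most $C\|A\|^2\|\Gamma\|\Xi$. The quadratic part has conditional variance at most $2\|A\|_F^2\|\Gamma\|^2$. Thus

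$$\mathbb E\big[\,|\operatorname{tr}AQ_k|\ \big|\ \mathcal F_k\big]\le C\|A\|_F\,(\Xi+\|\Gamma\|). \tag{A.8}$$

**Step 4: outliers from $G$.** Let $P$ be the spectral projection of $G^+$ beyond $\psi^{-1}(z_1)$, and let $\mathcal N$ be its rank. By Lemma 4(c), $\mathcal N\ge n^\omega\mathcal N_G(\psi^{-1}(z'))$ w.h.p. It therefore suffices to show that $\mathcal N_S(z)\ge c_1\mathcal N$ w.h.p. on the event $\mathcal N\ge n^\omega$.

Put $c=1/(1-\sigma(-w))$, $R_*=(cG^++w)^{-1}$ and $U=PR_*\succeq0$. We have $y_k^HR=c_ky_k^HR_k$ and $c_kR_k=c_kR+Ry_ky_k^HR$. The identity $R_*-R=R_*(S-cG^+)R$ then gives

$$\operatorname{tr}P(R_*-R)=\operatorname{tr}U\Big(\sum_kc_kg_k-cG^+\Big)R+\sum_ky_k^HRUg_kRy_k+\sum_kc_k\operatorname{tr}R_kUQ_k .$$

For the first term, (A.7) gives $|c_k-c|\le C\varepsilon+\mathbf 1_{\mathcal B_k}$ for all $k$ w.h.p., where $\mathcal B_k=\{|d_k-p/n|>\varepsilon\}$. By Lemma 1, $\sum_k\mathbf 1_{\mathcal B_k}g_k$ has mean at most $n^{-\omega}I$, and its summands may be truncated at any fixed small norm. By (B.1), its norm is $o_P(1)$. As $\varepsilon$ is arbitrary, the first term is $o_P(1)\mathcal N$.

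For the second term, $RSR\preceq I/w$ and Cauchy-Schwarz give the bound

$$\Big(\sum_k|U^{1/2}Ry_k|^2\Big)^{1/2}\Big(\sum_k|U^{1/2}g_kRy_k|^2\Big)^{1/2}\le\frac{\operatorname{tr}U}{w}\Big(\|G\|\max_k\|g_k\|\Big)^{1/2}=o_P(1)\mathcal N .$$

For the third term, $\|R_kU\|_F\le\sqrt{\mathcal N}/w^2$. By (A.8), this term is $O_P(\log^2n)\sqrt{\mathcal N}$.

On the event $\mathcal N\ge n^\omega$, we conclude that $\mathcal N^{-1}\operatorname{tr}P(R-R_*)=o_P(1)$. The spectral measure of $S$, averaged over the range of $P$, thus has asymptotically the transform of a mixture of the $\pi_\gamma$. Step 1 gives $\mathcal N_S(z)\ge c_1\mathcal N$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

Convergence to the MP law follows from Lemma 2.

Let $\tau=1$. For $z>b$, put

$$\mathcal N_\zeta(z)=\#\{i:\zeta_i>z\}=\mathcal N_G(\psi^{-1}(z))+\mathcal N_D(\chi^{-1}(z)).$$

Fix $b<z<z_1<z'$, and apply Proposition 1 at $z_1$ with $3\delta=z'-z_1$. Since $\mathcal N_{\hat S}(z')\le\delta^{-2}\Phi_{z_1+2\delta}(\hat S)$, Lemma 4(b) gives $\mathcal N_{\hat S}(z')\le\mathcal N_G(\psi^{-1}(z))$ w.h.p. By Lemma 1(a), $S-\hat S$ has rank at most $\mathcal N_D(\chi^{-1}(z_1))$ w.h.p. Together with Proposition 2, this shows that w.h.p.

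$$\mathcal N_S(z')\le\mathcal N_\zeta(z),\qquad \mathcal N_\zeta(z')\le\mathcal N_S(z). \tag{A.9}$$

Since $\zeta_1$ is bounded w.h.p., so is $\ell_1$. Applying (A.9) on a finite grid of arbitrarily small mesh proves the claim for the upper edge.

For $\tau=-1$, the inequality $S\succeq\hat S$ gives $\mathcal N_S\le\mathcal N_{\hat S}$. The same argument yields (A.9) with $\mathcal N_\zeta(z)=\mathcal N_G(\psi^{-1}(z))$, and a grid in $(0,a)$ completes the proof of Theorem 1.

The inequality in Corollary 1 follows from (A.9) and Lemma 4(c), applied at two intermediate levels. Its last assertion follows on a grid, since the MP law gives $\ell_i\ge b-o_P(1)$ for $i=o(n)$. ∎

### A.8 Proof of Theorem 2

For the rate normalization, $|u_{kj}|^2\le R:=Lp/(nm)$. In the model of Appendix A.1, (B.2) gives

$$\mathbb P(\gamma_1\ge1+\sqrt\alpha)\le p\,e^{-h(\sqrt\alpha)/R},\qquad \mathbb P\Big(\max_kd_k\ge\frac pn\big(1+\alpha^{-1/2}\big)\Big)\le n\,e^{-mh(1/\sqrt\alpha)/L}.$$

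These tend to zero when $\beta>L\beta_1$ and $\beta>L\beta_2$, respectively. For $\alpha<1$, the first condition also gives $\gamma_p\ge1-\sqrt\alpha$ w.h.p., because $h(-u)\ge h(u)$. For $\alpha\ge1$, the MP law gives $\ell_p\to0$. Theorem 1 proves case 1.

When $\beta>1$, the matrices $G$ of the two normalizations differ by $o_P(1)$ in norm. Indeed, their difference is $\sum_k(N_k/m_k-1)g_k$, with $g_k$ normalized by counts. The coefficients are bounded w.h.p., and all but $o_P(n)$ of them are at most $\varepsilon$ in modulus. Given the counts, the exceptional $g_k$ have total mean $o_P(1)I$, so their sum has norm $o_P(1)$ by (B.1). In case 2 we also have $d_k=p/n$, so Theorem 1 applies again.

For sharpness, take

$$x_l(t)=\sqrt L\,\exp\!\Big(2\pi i\Big(pLt+\frac{l\lfloor pLt\rfloor}{p}\Big)\Big)\mathbf 1_{t<1/L},\qquad l=1,\dots,p .$$

On each of $p$ bins of length $1/(pL)$, this vector makes one full cycle in a fixed direction, and the $p$ directions are orthogonal. So Assumption 1(1) holds.

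Under the rate normalization, the eigenvalues of $G$ are $p$ independent Poisson variables of mean $nm/(pL)$, divided by their mean. The numbers $nd_k/p$ are independent Poisson variables of mean $m/L$, divided by their mean. By Poisson tail asymptotics, the maximum of order $n$ such ratios, with means asymptotic to $r^{-1}\log n$, tends to $1+h^{-1}(r)$. Theorem 1 gives the stated limits. ∎

### A.9 Proof of Theorem 3

By Appendix A.8, we may compute $\gamma_1$ under the rate normalization. Put $r=\alpha/\beta$ and stretch time by the factor $p$. The pooled spikes form a Poisson process on $[0,p)$ of intensity $\nu=nm/p\sim r^{-1}\log n$. Let $\mu$ be their counting measure, divided by $\nu$ and extended periodically. Then

$$\gamma_1=\max_F\int_{[0,p)}|F|^2d\mu,$$

over trigonometric polynomials with frequencies $1/p,\dots,p/p$ and $\int_0^p|F|^2=1$.

**Upper bound.** Fix $\eta\in(0,1)$. Choose $w$ with $\|w\|_2=1$ and spectrum in $[0,\eta]$, and then $M$ with $\int_{-M}^M|w|^2\ge1-\eta$. The functions $F_v=F\,w(\cdot-v)$ have spectrum in $[0,1+\eta]$. By Fubini and periodicity,

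$$\int_0^p\|F_v\|_2^2\,dv=1,\qquad \int_0^p\!\int_{v-M}^{v+M}|F_v|^2d\mu\,dv\ge(1-\eta)\int_{[0,p)}|F|^2d\mu .$$

With $J_i=[i-M-1,\,i+M]$, it follows that

$$(1-\eta)\gamma_1\le\max_{i\le p}\ \sup_\phi\int_{J_i}|\phi|^2d\mu,$$

where $\phi$ ranges over the functions $\sqrt{1+\eta}\,f((1+\eta)\,\cdot)$ with $f\in\mathcal W$. A change of variables gives $\inf_s(r+\Lambda_\phi(s))/s\le(1+\eta)\Theta(r)$. For one fixed $\phi$ and $x>(1+\eta)\Theta(r)$, the Laplace functional of the Poisson process therefore yields

$$\mathbb P\Big(\int_{J_i}|\phi(t-i)|^2d\mu(t)\ge x\Big)\le\inf_{s>0}e^{-\nu(sx-\Lambda_\phi(s))}=o(1/p).$$

The class of functions $\phi$ is translation invariant, uniformly bounded and uniformly Lipschitz. So finitely many of the $|\phi|^2$ approximate all the others on $J_0$ to any given precision. Also $\max_i\mu(J_i)\le C_M$ w.h.p. A union bound, followed by $\eta\to0$, gives $\gamma_1\le\Theta(r)+o_P(1)$.

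**Lower bound.** Fix $f\in\mathcal W$ and $0<x<\inf_s(r+\Lambda_f(s))/s$. Let $\Lambda_{f,M}$ be defined like $\Lambda_f$, with the integral restricted to $[-M,M]$. The functions $(r+\Lambda_{f,M}(s))/s$ increase with $M$ and diverge as $s\to0$ or $s\to\infty$, so their infima converge to the unrestricted one. Hence $\sup_{s\ge0}(sx-\Lambda_{f,M}(s))<r$ for large $M$.

By Cramér's theorem, $\int_{-M}^M|f|^2d\mu>x$ with probability at least $n^{-1+\omega}$. The corresponding events in $\lfloor p/2M\rfloor$ disjoint windows are independent, so one of them occurs w.h.p. Now let

$$F(t)=\sum_{l=1}^pe^{2\pi ilt/p}\int_{(l-1)/p}^{l/p}\hat f .$$

By Cauchy-Schwarz, $\int_0^p|F|^2\le1$, and $|F-f|\le2\pi M/p$ on $[-M,M]$. Translating $F$ to the successful window gives $\gamma_1\ge x-o_P(1)$.

**The threshold.** Under the count normalization, $d_k=p/n$, so Theorem 1 gives the limit of $\ell_1$. Put $u=\sqrt\alpha$. The inequality $\Theta(r)\le1+u$ holds exactly when $r\le\sup_s[s(1+u)-\Lambda_f(s)]$ for every $f\in\mathcal W$. This is the condition $\beta\ge\beta_F$.

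Finally, let $q=\int|f|^4$. Jensen's inequality for the probability measure $|f|^2dt$, and the bound $|f|\le1$, give

$$\frac{e^{sq}-1}q\le\Lambda_f(s)\le s+q_*(e^s-1-s).$$

Optimizing over $s$ and $f$ yields $q_*h(u/q_*)\le\alpha/\beta_F\le h(u)/q_*$. Since $h$ is strictly convex with $h(0)=0$, and $q_*<1$, we have $q_*h(u/q_*)>h(u)$. ∎

## B Additional background and useful results

### B.1 Concentration inequalities

The inequalities of Bernstein, McDiarmid, Efron-Stein and Rosenthal are used in their standard forms (see Boucheron, Lugosi and Massart, 2013).

Let $M$ be a sum of independent $p\times p$ matrices with $0\preceq Z_i\preceq RI$, the scalar case $p=1$ included. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following bounds. If $\mathbb EM\preceq\mu I$, then

$$\mathbb P(\|M\|\ge x)\le p\,(e\mu/x)^{x/R}. \tag{B.1}$$

If $\mathbb EM=\mu I$, then for $u>0$ and $0<u<1$ respectively,

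$$\mathbb P\big(\lambda_{\max}(M)\ge(1+u)\mu\big)\le pe^{-\mu h(u)/R},\qquad \mathbb P\big(\lambda_{\min}(M)\le(1-u)\mu\big)\le pe^{-\mu h(-u)/R}. \tag{B.2}$$

Let $(M_j)$ be a real martingale started at zero, with increments bounded by $R$ and predictable variation at most $V$. Then (Freedman, 1975)

$$\mathbb P\big(\max_j|M_j|\ge x\big)\le2\,\big(eV/(xR)\big)^{x/R}. \tag{B.3}$$

### B.2 The quadratic potential

On Hermitian matrices, $\varphi(Y)=\operatorname{tr}(Y-x)_+^2$ is the squared Frobenius distance to the convex set $\{Y\preceq xI\}$. Hence $Y\mapsto(Y-x)_+$ is $1$-Lipschitz in Frobenius norm, and

$$0\le\varphi(Y+E)-\varphi(Y)-2\operatorname{tr}\big[(Y-x)_+E\big]\le\|E\|_F^2. \tag{B.4}$$

By the min-max principle, $\varphi$ is monotone for $\preceq$ and does not increase under compression to a subspace.

### B.3 Stieltjes transform of the MP law

For $t\in[0,1]$, let $\nu_t$ be the limiting spectral law of $n^{-1}ZZ^H$, where $Z$ is a $p\times\lfloor tn\rfloor$ standard Gaussian matrix. It has mean $t$ and variance $t\alpha$, and $\nu_1=\mu_{MP}$. For $w>0$, the number $\bar m=\int(x+w)^{-1}d\nu_t(x)$ is the unique positive solution of

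$$\bar m\Big(w+\frac t{1+\alpha\bar m}\Big)=1. \tag{B.5}$$

Suppose that $s<1$, $s\ne0$ and $ts^2<\alpha(1-s)^2$. Then $\lambda=\alpha/s+t/(1-s)$ lies strictly to the right of the support of $\nu_t$ if $s>0$, and strictly to its left if $s<0$. Moreover, $\alpha\int(\lambda-x)^{-1}d\nu_t(x)=s$ (Silverstein and Choi, 1995).

Put $\sigma(z)=\alpha\int(z-x)^{-1}d\mu_{MP}(x)$. For admissible $z$, the number $s=\sigma(z)$ has sign $\tau$ and satisfies the conditions above for $t=1$, hence for all $t\le1$. Direct substitution gives

$$z=\frac\alpha s+\frac1{1-s},\qquad \psi^{-1}(z)=z(1-s),\qquad \chi^{-1}(z)=\frac\alpha s\quad(\tau=1). \tag{B.6}$$

Here $\psi^{-1}$ takes its values beyond $1+\tau\sqrt\alpha$, and $\chi^{-1}$ takes its values above $\alpha+\sqrt\alpha$.
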